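\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\Core}{\operatorname{Core}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bff}{\mathbf{f}}

\title{The Price of a Voluntary Payment Path:\\The Shapley Flow, the Potential, and the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When players join a coalition in uniformly random order and are paid their marginal contributions, some may gain by waiting. \citet{Lim2026} showed that this happens in every nonadditive convex game. We determine how much the payments must change. We consider budget-balanced payments that depend only on the current coalition and the entrant and involve only players who have entered. In every game, if nobody gains by waiting, the expected net transfer from entrants to incumbents is at least the worth of the grand coalition minus the Hart--Mas-Colell potential. With signed payments, every efficient allocation can be delivered at this bound. The bound is positive in every nonadditive game in which no partition outperforms the grand coalition. Lim's impossibility theorem therefore extends to all superadditive games and to all games with a nonempty core. In convex games, the bound is the exact distance, in expected total variation, from marginal-contribution pricing to the voluntary payment rules, and the allocations delivered by the nearest rules are exactly the core. We also obtain best possible lower bounds on the size of the repair for convex games and for games with a nonempty core.
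\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Shapley value can be paid out as the grand coalition forms. Players arrive in random order, and each takes the value that her arrival adds \citep{Shapley1953}. \citet{Lim2026} calls this payment rule the \emph{Shapley flow} and asks whether it is \emph{voluntary}, that is, whether a player who is offered entry is always willing to accept instead of letting someone else go first. The main theorem of that paper says that, in a convex game, the Shapley allocation is in the core while the Shapley flow is voluntary only if the game is additive.

That theorem leaves three questions. It does not say whether convexity is the source of the conflict. It shows that payments must be changed, but not by how much. It also leaves the relation between the two kinds of stability unsettled: in Lim's examples, a repair of the payment path can move the allocation out of the core.

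We answer these questions with one number,
\[
 \kappa(v):=v(N)-P(v),
\]
where $P(v)$ is the potential of \citet{HartMasColell1989}. We work with the payment flows of Lim's redesign problem. They balance the budget at every entry, depend only on the current coalition and the entrant, and neither pay nor charge a player who is still outside. We call such flows admissible.

The starting point is an identity that holds in every game. Under an admissible flow, the expected net transfer from entrants to incumbents equals $\kappa(v)$ plus a positively weighted sum of the players' gains from accepting instead of waiting. A voluntary admissible flow must therefore transfer at least $\kappa(v)$. Equivalently, the potential is the largest expected total that can be paid to players at their own entry without inducing delay.

The first consequence is that convexity is not needed. A game is cohesive if no partition of the players is worth more than the grand coalition. This class contains all superadditive games and all games with a nonempty core, and $\kappa(v)>0$ for each of its nonadditive members. The Shapley flow transfers nothing to incumbents, so it is not voluntary in any of these games.

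The second consequence is an exact solution of the repair problem for convex games. Measure a change of payments by the expected amount of money that changes hands. The voluntary admissible flows nearest to the Shapley flow are then at distance exactly $\kappa(v)$, and the set of allocations they induce is exactly the core. Thus a cheapest repair of the path never sacrifices coalitional stability, and every stable allocation comes from a cheapest repair. This strengthens both halves of Lim's theorem.

We then ask how small the repair can be. If a convex game has a voluntary admissible flow within distance $\varepsilon$ of the Shapley flow, then every coalition's worth is within $2\varepsilon$ of an additive game, whatever the number $n$ of players. We also consider a cap on the share of an entrant's contribution, net of her stand-alone worth, that may be withheld from her. The lowest cap compatible with voluntary entry in some nonadditive convex game is $(n-1)/(nH_{n-1})$, where $H_m=1+\frac12+\dots+\frac1m$. Among nonadditive games with a nonempty core it is $1/(1+H_{n-1})$. Both are asymptotic to $1/\ln n$.

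Finally, the core of an arbitrary game has a description in the same terms. It consists of the allocations that a voluntary admissible flow can deliver with net transfer $\kappa(v)$ while leaving no incumbent with a negative continuation payoff. The flow we construct shares residuals equally among incumbents. This settles Lim's question of when equal residual sharing and the core constraints are jointly feasible.

\subsection{Related literature}

The closest work is \citet{Lim2026}. The entry protocol, the linear test for voluntariness and its superharmonic form, the flows generated by coalition accounts, and the formulas for symmetric games all come from that paper. Its redesign problem uses an unweighted Euclidean distance, which it shows to be positive in nonadditive convex games. Our exact formula concerns a different distance, expected total variation along the entry path. For the Euclidean distance we give an asymptotically sharp lower bound.

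The potential is due to \citet{HartMasColell1989}. Its representation by random partitions is due to \citet{Casajus2014}, and its integral representation rests on the multilinear extension of \citet{Owen1972}. In submodular cost sharing, \citet{MoulinShenker2001} identify the gap between the potential and total cost as the least worst-case welfare loss of a cross-monotonic mechanism. The fact that entry shares add up to the potential on average, for any scheme of coalition accounts, belongs to that line of work. Our inequality applies to all voluntary admissible flows, most of which do not come from accounts.

Our optimal flows for convex games use the population monotonic allocation schemes of \citet{Sprumont1990}, who showed that every core allocation of a convex game extends to such a scheme. What we add is that these flows are nearest to the Shapley flow, and that no flow inducing an allocation outside the core is equally near. \citet{BlierWongLauzier2026} study related monotonicity requirements for entry into risk-sharing pools.

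A literature on online cooperative games, begun by \citet{GeEtAl2024} and continued by \citet{AzizGuoSun2025} among others, also seeks payments that discourage delay. There, payments may depend on the whole arrival order, and delay must be unprofitable in every order. Our exact formula is specific to payments that depend on the current coalition and the entrant, as Section~\ref{sec:robustness} shows.

\subsection{Organization}

Section~\ref{sec:flows} defines flows, distances, and the potential. Section~\ref{sec:model} recalls the entry problem and states the identity. Section~\ref{sec:main} gives the main theorem, the sharp constants, and extensions to other protocols and payments. Section~\ref{sec:selection} relates least-cost flows to the core of a general game. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Payment flows and the cost of changing them}
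\label{sec:flows}

Let $N=\{1,\ldots,n\}$ with $n\ge2$. A game is a function $v:2^N\to\R$ with $v(\varnothing)=0$. We abbreviate $S\cup\{j\}$ to $S+j$, $S\setminus\{j\}$ to $S-j$, and $v(\{j\})$ to $v(j)$. For $j\notin S$, put $\Delta_jv(S):=v(S+j)-v(S)$. For $x\in\R^n$, put $x(S):=\sum_{i\in S}x_i$. The allocation $x$ is \emph{efficient} if $x(N)=v(N)$. It belongs to $\Core(v)$ if, in addition, $x(S)\ge v(S)$ for all $S$.

The game is \emph{additive} if $v(S)=\sum_{i\in S}v(i)$ for all $S$. It is \emph{convex} if each $\Delta_jv(S)$ is nondecreasing in $S$. It is \emph{cohesive} if
\[
 v(N)\ge\sum_{B\in\cP}v(B)\qquad\text{for every partition $\cP$ of $N$}.
\]
Superadditive games are cohesive. So are games with a nonempty core, as one sees by summing the core inequalities over the blocks. We use the following result of \citet{Shapley1971}: the core of a convex game is the convex hull of the marginal vectors $(\Delta_iv(S_i^\sigma))_{i\in N}$, where $\sigma$ is an order of $N$ and $S_i^\sigma$ is the set of predecessors of $i$.

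A \emph{flow} $\bff$ assigns a payment $f_i(S,S+j)\in\R$ to every player $i$ on every edge $(S,S+j)$, $j\notin S$. On this edge, $j$ is the entrant and the members of $S$ are the incumbents. The flow is \emph{budget-balanced} if $\sum_if_i(S,S+j)=\Delta_jv(S)$ on every edge. It is \emph{local} if $f_i(S,S+j)=0$ whenever $i\notin S+j$. It is \emph{admissible} if it has both properties. The \emph{Shapley flow} $\partial v$ gives $\Delta_jv(S)$ to the entrant and zero to everyone else.

Let $X_k$ be the set of the first $k$ players in a uniformly random order. The allocation \emph{induced} by $\bff$ is the vector of expected total payments along $X_0,X_1,\ldots,X_n$. It is efficient when $\bff$ is budget-balanced. The Shapley flow induces the Shapley value $\phi(v)$.

For an admissible flow, the amount withheld from the entrant is
\[
 t(S,S+j):=\Delta_jv(S)-f_j(S,S+j)=\sum_{i\in S}f_i(S,S+j).
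\]

\begin{definition*}[Compensation and distance]
The \emph{compensation} paid by an admissible flow, and the \emph{distance} of any flow from the Shapley flow, are
\[
 C(\bff):=\E\sum_{k=0}^{n-1}t(X_k,X_{k+1}),
 \qquad
 \rho(\bff):=\frac12\,\E\sum_{k=0}^{n-1}\sum_{i\in N}
 \bigl|(f_i-\partial_iv)(X_k,X_{k+1})\bigr|.
\]
\end{definition*}

Thus $C$ is a net transfer to incumbents, whereas $\rho$ counts all money that changes hands. For an admissible flow, an edge contributes $\frac12\bigl(|t|+\sum_{i\in S}|f_i|\bigr)\ge t$ to the sum defining $\rho$. Every edge is used with positive probability, so
\begin{equation}
 \rho(\bff)\ge C(\bff),
 \quad\text{with equality if and only if no incumbent payment is negative}.
 \label{eq:rhoC}
\end{equation}

Let $h_k:=\E\,v(X_k)$ be the mean worth of a coalition of size $k$, and let $e_k:=\frac kn v(N)-h_k$. The Hart--Mas-Colell potential is
\begin{equation}
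 P(v):=\sum_{k=1}^n\frac{h_k}{k}
 =\sum_{\varnothing\ne S\subseteq N}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,v(S).
 \label{eq:potential}
\end{equation}
We define
\begin{equation}
 \kappa(v):=v(N)-P(v)=\sum_{k=1}^{n-1}\frac{e_k}{k}.
 \label{eq:kappa}
\end{equation}

\section{Voluntary entry and incumbent compensation}
\label{sec:model}

The protocol is that of \citet{Lim2026}. At coalition $S$, one of the $m=n-|S|$ outsiders is drawn uniformly. She may enter. If $m\ge2$, she may instead defer, and then a uniformly drawn other outsider enters. A flow is \emph{voluntary} if, when the others always accept, immediate acceptance is optimal for every player at every state. Let $\cI(v)$ be the set of voluntary admissible flows.

Write $U_i(S)$ for the expected future payment to $i$ from state $S$ when everybody accepts. For $i\notin S$ and $m\ge2$, the values of accepting and of deferring once are
\[
 A_i(S):=f_i(S,S+i)+U_i(S+i),
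 \qquad
 B_i(S):=\frac1{m-1}\sum_{j\notin S+i}\bigl[f_i(S,S+j)+U_i(S+j)\bigr].
\]
We call $\gamma_i(S):=A_i(S)-B_i(S)$ the \emph{acceptance premium}. By Proposition~1 of \citet{Lim2026}, a flow is voluntary if and only if all acceptance premiums are nonnegative. Since $U_i(S)=\frac1mA_i(S)+\frac{m-1}mB_i(S)$, a local flow satisfies
\begin{equation}
 U_i(S)=\frac1{m-1}\sum_{j\notin S+i}U_i(S+j)+\frac{\gamma_i(S)}{m}
 \qquad(i\notin S,\ m\ge2).
 \label{eq:harmonic}
\end{equation}

Let $\bar\gamma_\ell$ be the average of $\gamma_i(S)$ over all pairs with $|S|=\ell$ and $i\notin S$. For $1\le k\le n-1$, define
\[
 q_k:=\frac1k\,\E\,t(X_k,X_{k+1}),
 \qquad
 Q_k:=\sum_{\ell=k}^{n-1}q_\ell,
\]
and put $q_0=Q_n=0$. The number $q_k$ is the mean payment per incumbent on an edge leaving a coalition of size $k$.

\begin{proposition}[The compensation identity]
\label{prop:identity}
For every game and every admissible flow, voluntary or not,
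\begin{equation}
 Q_k=\frac{e_k}{k}+\frac{n-k}{k}\sum_{\ell=0}^{k-1}\frac{\bar\gamma_\ell}{n-\ell}
 \qquad(1\le k\le n-1).
 \label{eq:level}
\end{equation}
Consequently,
\begin{equation}
 C(\bff)=\kappa(v)+\sum_{\ell=0}^{n-2}c_\ell\,\bar\gamma_\ell,
 \qquad
 c_\ell:=\frac1{n-\ell}\sum_{k=\ell+1}^{n-1}\frac{n-k}{k}>0.
 \label{eq:identity}
\end{equation}
\end{proposition}

The economics is as follows. If waiting does not pay, the first $k$ entrants must expect at least their proportional share $\frac knv(N)$. On average, only $h_k$ has been paid out when they have all entered. The shortfall $e_k$ must come from later entrants. A payment made later cannot be aimed at these $k$ players, because the flow does not record the order in which the incumbents arrived. Adding up the resulting obligations gives $\kappa(v)$.

\paragraph{Account flows.}
\emph{Accounts} for an efficient allocation $x$ are numbers $y_i(S)$ with
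\[
 y_i(S)=0\quad(i\notin S),\qquad
 \sum_{i\in S}y_i(S)=v(S),\qquad
 y_i(N)=x_i.
\]
As observed by \citet{Lim2026}, the flow $f^y_i(S,S+j):=y_i(S+j)-y_i(S)$ is admissible and has $U_i(S)=x_i-y_i(S)$. It therefore induces $x$, and $A_i(S)=B_i(S)=x_i$ at every decision state. By \eqref{eq:identity},
\begin{equation}
 \bff^y\in\cI(v)\qquad\text{and}\qquad C(\bff^y)=\kappa(v).
 \label{eq:accounts}
\end{equation}

\section{Stable allocations and the nearest voluntary paths}
\label{sec:main}

\begin{theorem}[The price of a voluntary payment path]
\label{thm:main}
Let $v$ be a game.
\begin{enumerate}
\item Every $\bff\in\cI(v)$ satisfies
\[
 \rho(\bff)\ge C(\bff)\ge\kappa(v)=v(N)-P(v).
\]
Every efficient allocation is induced by some $\bff\in\cI(v)$ with $C(\bff)=\kappa(v)$.
\item If $v$ is cohesive, then $\kappa(v)\ge0$, with equality if and only if $v$ is additive. Hence the Shapley flow of a cohesive game is voluntary if and only if the game is additive.
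\item If $v$ is convex, then
\[
 \min_{\bff\in\cI(v)}\rho(\bff)=\kappa(v),
\]
and the set of allocations induced by the minimizers is exactly $\Core(v)$.
\end{enumerate}
\end{theorem}

Part 2 removes the convexity assumption from Theorem~1 of \citet{Lim2026}. Among \emph{all} games, the Shapley value lies in the core and the Shapley flow is voluntary if and only if the game is additive. Part 2 also covers cohesive games whose core is empty, such as the three-player majority game. Some restriction on the game is necessary, since the Shapley flow is voluntary in every submodular game.

Part 3 replaces the statement that a repair is needed by its exact cost. Preserving the Shapley allocation adds nothing to this cost, and neither does choosing any other core allocation. Every allocation outside the core costs strictly more. When stand-alone worths are nonnegative, the minimizers that we construct make no negative payments.

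\subsection{How small the repair can be}
\label{sec:constants}

Let $s(v):=v(N)-\sum_iv(i)$ be the gain from cooperation. For $\theta\ge0$, say that an admissible flow \emph{respects the cap} $\theta$ if
\[
 t(S,S+j)\le\theta\,\bigl[\Delta_jv(S)-v(j)\bigr]\qquad\text{on every edge}.
\]
Each entrant then receives at least her stand-alone worth plus $1-\theta$ times the rest of her contribution. The Shapley flow respects the cap $0$. Finally, let $\|\cdot\|_2$ be Lim's Euclidean norm, in which all players and edges have weight one.

\begin{theorem}[Sharp lower bounds]
\label{thm:constants}
\leavevmode
\begin{enumerate}
\item If $\Core(v)\ne\varnothing$, then $\kappa(v)\ge s(v)/n$. If $v$ is convex, then $\kappa(v)\le(1-1/n)s(v)$, and every partition $\cP$ into $b\ge2$ blocks satisfies
\begin{equation}
 \kappa(v)\ge\frac{H_b-1}{b-1}\Bigl[v(N)-\sum_{B\in\cP}v(B)\Bigr].
 \label{eq:partition}
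\end{equation}
For every $n\ge b\ge2$, each constant is best possible.
\item Suppose that $v$ is nonadditive and that some $\bff\in\cI(v)$ respects the cap $\theta\ge0$. Then
\[
 \theta\ge\frac1{1+H_{n-1}}\quad\text{if }\Core(v)\ne\varnothing,
 \qquad
 \theta\ge\frac{n-1}{nH_{n-1}}\quad\text{if $v$ is convex}.
\]
For every $n$, each bound is attained in some game of the stated class by a nonnegative flow that induces the Shapley value.
\item The infimum of $\|\bff-\partial v\|_2/s(v)$ over all nonadditive convex $n$-player games $v$ and all $\bff\in\cI(v)$ is
\[
 \Bigl(\frac{\sqrt3}{4}+o(1)\Bigr)\sqrt n\qquad(n\to\infty).
\]
The same holds if $\bff$ is required to induce the Shapley value.
\end{enumerate}
\end{theorem}

The case $b=2$ of \eqref{eq:partition} is a stability statement that does not depend on $n$. If $v$ is convex, $x\in\Core(v)$, and $\bff\in\cI(v)$, then
\[
 0\le x(S)-v(S)\le v(N)-v(S)-v(N\setminus S)\le2\rho(\bff)
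 \qquad(S\subseteq N).
\]
The Shapley flow of a convex game is therefore close to $\cI(v)$ only if the game is uniformly close to an additive one.

Part 2 has no scale. However weak the complementarity in a nonadditive convex game, a share of about $1/\ln n$ or more must be withheld on some edge. The extremal convex game in all three lower bounds (with $b=n$ in part 1) is
\[
 v^\circ(S):=\max\{|S|-1,0\},\qquad \kappa(v^\circ)=H_n-1.
\]

\subsection{Other protocols and other payments}
\label{sec:robustness}

The exact formula uses the restrictions on payments. In $v^\circ$, suppose that each later entrant hands $1/n$ to the first entrant. Every position then earns $1-1/n$, so nobody gains by waiting. The amount moved is $1-1/n$, which is less than $\kappa(v^\circ)$ for $n\ge3$. This scheme is not a flow, since it remembers who came first. Collecting the same sums from the outsiders at the first entry gives a voluntary flow that is not local.

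The impossibility result, however, does not need uniform selection, and a quantitative bound survives without locality.

\begin{proposition}[Nonuniform selection and nonlocal flows]
\label{prop:robust}
\leavevmode
\begin{enumerate}
\item Suppose that outsider $j$ is drawn at $S$ with an arbitrary probability $\pi_j(S)>0$, and that after a deferral the entrant is drawn from the other outsiders in proportion to these probabilities. The Shapley flow of a cohesive game is voluntary if and only if the game is additive.
\item Under uniform selection, every budget-balanced voluntary flow, local or not, satisfies
\[
 \rho(\bff)\ge\frac2{n+1}\sum_{k=1}^{n-1}e_k.
\]
If $v$ is convex, the right side is at least $\frac13\max_S[v(N)-v(S)-v(N\setminus S)]$.
\end{enumerate}
\end{proposition}

\section{When the cost of repair selects the allocation}
\label{sec:selection}

We return to uniform selection and admissible flows, and let the game be arbitrary. The net transfer $\kappa(v)$ is always achievable, but the distance $\kappa(v)$ need not be. The next result says exactly when it is.

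\begin{proposition}[Attaining the distance bound]
\label{prop:attain}
An efficient allocation $x$ is induced by some $\bff\in\cI(v)$ with $\rho(\bff)=\kappa(v)$ if and only if there are accounts $y$ for $x$ such that, for every $S\subsetneq N$,
\begin{equation}
 y_j(S+j)\le\Delta_jv(S)\quad(j\notin S),
 \qquad
 y_i(S)\le\frac1{n-|S|}\sum_{j\notin S}y_i(S+j)\quad(i\in S).
 \label{eq:attain}
\end{equation}
Every such $x$ belongs to $\Core(v)$.
\end{proposition}

Condition \eqref{eq:attain} is population monotonicity in expectation, together with the requirement that no entrant be credited with more than she adds. It holds for every population monotonic scheme, that is, whenever $y_i(S)\le y_i(S+j)$ for all $i\in S$ and $j\notin S$.

A weaker protection of incumbents recovers the whole core in every game. Call a flow \emph{retentive} if $U_i(S)\ge0$ for all $i\in S\subseteq N$. An incumbent then never prefers to keep her past payments and give up the rest of the contract. Following \citet{Lim2026}, an admissible flow has \emph{equal residual sharing} if all incumbents receive the same payment on each edge.

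\begin{proposition}[The core as the set of least-compensation outcomes]
\label{prop:core}
Let $v$ be any game and let $x$ be efficient.
\begin{enumerate}
\item If $\bff\in\cI(v)$ is retentive and induces $x$, then
\[
 C(\bff)\ge\kappa(v)+\frac1{n(n-1)}\max_{S\subseteq N}\bigl[v(S)-x(S)\bigr].
\]
\item The accounts
\begin{equation}
 y_i(S):=x_i-\frac{x(S)-v(S)}{|S|}\qquad(i\in S)
 \label{eq:ER}
\end{equation}
generate a flow in $\cI(v)$ that induces $x$, has equal residual sharing, and has compensation $\kappa(v)$. This flow is retentive if and only if $x\in\Core(v)$.
\end{enumerate}
Consequently, $\Core(v)$ is the set of allocations induced by retentive flows in $\cI(v)$ with $C(\bff)=\kappa(v)$.
\end{proposition}

In particular, with signed payments, voluntary entry, equal residual sharing, and the core constraints are jointly feasible exactly when the core is nonempty.

\subsection{Glove games}

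Let player 1 hold a left glove and players 2 and 3 hold right gloves, and let a coalition be worth the number of pairs it can form. The game is not convex. Its potential is $2/3$, so $\kappa(v)=1/3$. Crediting player 1 with the worth of every coalition that contains her is a population monotonic scheme. By Proposition~\ref{prop:attain}, the nearest flows in $\cI(v)$ are at distance $1/3$, and they all induce the unique core allocation $(1,0,0)$. Delivering the Shapley value $(2/3,1/6,1/6)$ costs strictly more.

With two gloves of each kind, the core is nonempty but the distance bound is not attained. Take a player $i$, and let $S$ consist of $i$ and the two players of the other kind. Those two have zero marginal contribution to $S$, so the first condition in \eqref{eq:attain} forces $y_i(S)\ge1$. The second then forces $x_i\ge1$. This holds for all four players, which contradicts $v(N)=2$.

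\subsection{A unanimity game}

Let $n=3$, and let $v(S)$ be one if $\{1,2\}\subseteq S$ and zero otherwise. Lim's Euclidean projection under equal residual sharing selects $(11/24,11/24,1/12)$, which is outside the core. Here $\kappa(v)=1/2$. By Theorem~\ref{thm:main}, the flows in $\cI(v)$ at distance $1/2$ induce exactly the allocations $(a,1-a,0)$ with $0\le a\le1$. Any flow in $\cI(v)$ that leaves the null player with a positive payoff moves strictly more money. The conflict with the core in this example thus comes from the selection criterion, and voluntary entry does not force it.

\section{Conclusion}
\label{sec:conclusion}

Marginal-contribution pricing invites delay in every nonadditive game in which forming the grand coalition is efficient. For admissible flows under uniform selection, the least net transfer to incumbents that removes this incentive is the worth of the grand coalition minus the potential. In convex games this is also the least amount of money that must change hands, and the cheapest repairs deliver precisely the core.

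Two problems remain open. We have no formula for the minimum distance in games where \eqref{eq:attain} cannot be met. We also do not know the exact cost of repair when selection is not uniform, or when payments may involve outsiders or depend on the order of past arrivals.

\appendix
\section{Proofs and calculations}

\subsection{Proof of Proposition~\ref{prop:identity}}

Fix $1\le k\le\ell\le n-1$. Conditional on $(X_\ell,X_{\ell+1})$, the set $X_k$ is a uniformly random $k$-subset of $X_\ell$. Payments depend only on the edge, so
\[
 \E\sum_{i\in X_k}f_i(X_\ell,X_{\ell+1})
 =\frac k\ell\,\E\,t(X_\ell,X_{\ell+1})=kq_\ell.
\]
Summing over $\ell\ge k$ and using the Markov property of $(X_\ell)$ gives
\begin{equation}
 \E\sum_{i\in X_k}U_i(X_k)=kQ_k.
 \label{eq:liability}
\end{equation}
Budget balance gives
\begin{equation}
 \sum_{i\in N}U_i(S)=v(N)-v(S)\qquad(S\subseteq N).
 \label{eq:total}
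\end{equation}
For $0\le k\le n-1$, let $u_k$ be the average of $U_i(S)$ over pairs with $|S|=k$ and $i\notin S$. By \eqref{eq:total}, $u_0=v(N)/n$. Combining \eqref{eq:liability} and \eqref{eq:total},
\begin{equation}
 kQ_k=v(N)-h_k-(n-k)u_k=e_k+(n-k)(u_0-u_k).
 \label{eq:Qu}
\end{equation}
If $(S,i)$ is a uniform pair with $|S|=\ell$, and $j$ is uniform outside $S+i$, then $(S+j,i)$ is a uniform pair at size $\ell+1$. Averaging \eqref{eq:harmonic} therefore gives
\[
 u_\ell-u_{\ell+1}=\frac{\bar\gamma_\ell}{n-\ell}\qquad(0\le\ell\le n-2).
\]
Substitution in \eqref{eq:Qu} proves \eqref{eq:level}. Nothing is withheld at the first entry, so
\[
 C(\bff)=\sum_{k=1}^{n-1}kq_k=\sum_{k=1}^{n-1}Q_k.
\]
Summing \eqref{eq:level} over $k$ and using \eqref{eq:kappa} gives \eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1.}
A voluntary flow has nonnegative premiums, so the inequalities follow from \eqref{eq:rhoC} and \eqref{eq:identity}. Accounts exist for every efficient $x$, for example those in \eqref{eq:ER}. Hence \eqref{eq:accounts} gives the second assertion.

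We record the equality case. Suppose that $\bff\in\cI(v)$ induces $x$ and that $\rho(\bff)=\kappa(v)$. Then $\rho(\bff)=C(\bff)$, so all incumbent payments are nonnegative. Also $C(\bff)=\kappa(v)$, so all premiums vanish, because every $c_\ell$ is positive. Backward induction in \eqref{eq:harmonic} shows that $U_j(S)=U_j(N-j)$ whenever $j\notin S$. Since $U_j(\varnothing)=x_j$, we obtain
\begin{equation}
 U_j(S)=x_j\qquad(j\notin S).
 \label{eq:constant}
\end{equation}
By \eqref{eq:total} and efficiency,
\begin{equation}
 x(S)-v(S)=\sum_{i\in S}U_i(S)\ge0.
 \label{eq:incore}
\end{equation}
Thus $x\in\Core(v)$. This argument applies to every game.

\paragraph{Part 2.}
Let $\cP$ be the partition of $N$ into the cycles of a uniformly random permutation. A given nonempty set $S$ is a block with probability $(|S|-1)!\,(n-|S|)!/n!$. By \eqref{eq:potential}, as in \citet{Casajus2014},
\[
 \kappa(v)=\E\Bigl[v(N)-\sum_{B\in\cP}v(B)\Bigr].
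\]
In a cohesive game the bracket is nonnegative. Every partition has positive probability, so $\kappa(v)=0$ holds if and only if every partition has total worth $v(N)$. In that case,
\[
 v(S)+\sum_{i\notin S}v(i)=v(N)=\sum_{i\in N}v(i)
\]
for all nonempty $S$, and $v$ is additive. Conversely, an additive game has $\kappa(v)=0$.

The Shapley flow is admissible and has $C(\partial v)=0$. If it is voluntary, part 1 gives $\kappa(v)\le0$, so a cohesive $v$ is additive. In an additive game the Shapley flow pays $v(i)$ to $i$ on every path, and it is voluntary.

\paragraph{Part 3.}
Let $v$ be convex and $x\in\Core(v)$. Write $x_i=\sum_\sigma\lambda_\sigma\Delta_iv(S_i^\sigma)$, where $\lambda$ is a probability distribution on orders. Following \citet{Sprumont1990}, put
\[
 y_i(S):=\sum_\sigma\lambda_\sigma\,\Delta_iv(S\cap S_i^\sigma)\qquad(i\in S).
\]
For each order the terms telescope to $v(S)$ when summed over $i\in S$, so these are accounts for $x$. By convexity, $y_i(S)$ is nondecreasing in $S$. Hence $\bff^y$ makes no negative payment to an incumbent, and \eqref{eq:rhoC} and \eqref{eq:accounts} give $\rho(\bff^y)=\kappa(v)$. The entrant receives $y_j(S+j)\ge v(j)$.

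The core is nonempty, so the minimum of $\rho$ is $\kappa(v)$, and every core allocation is induced by a minimizer. By \eqref{eq:incore}, every minimizer induces a core allocation.

\subsection{Proof of Theorem~\ref{thm:constants}}

Subtract $\sum_{i\in S}v(i)$ from each $v(S)$ and $v(j)$ from each payment to an entrant $j$. This preserves convexity, nonemptiness of the core, the premiums, and all quantities in the theorem. We may therefore assume $v(j)=0$ for all $j$. Write $s=s(v)=v(N)$ and $d_k:=h_{k+1}-h_k$. Then $h_1=0$, $h_n=s$, and $e_1=s/n$.

If the core is nonempty, averaging its inequalities over coalitions of size $k$ gives
\begin{equation}
 h_k\le\frac kn\,s,\qquad\text{that is,}\qquad e_k\ge0.
 \label{eq:balancedlevel}
\end{equation}
The number $d_k$ is the mean marginal contribution to a coalition of size $k$. If $v$ is convex, it is nondecreasing in $k$, and $d_0=0$. Hence, for $1\le k\le n$,
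\begin{equation}
 0\le h_k\le\frac{k-1}{n-1}\,s,
 \qquad
 e_k\ge\frac{n-k}{n(n-1)}\,s.
 \label{eq:convexlevel}
\end{equation}
Besides $v^\circ$, we use the game $v^\dagger$ with $v^\dagger(S)=|S|$ for $|S|\ge2$ and $v^\dagger(S)=0$ otherwise. Its core contains $(1,\ldots,1)$.

\paragraph{Part 1.}
By \eqref{eq:kappa} and \eqref{eq:balancedlevel}, $\kappa(v)\ge e_1=s/n$, with equality for $v^\dagger$. If $v$ is convex, then $h_k\ge0$ gives $P(v)\ge s/n$, so $\kappa(v)\le(1-1/n)s$. Equality holds when only the grand coalition has positive worth. Also, by \eqref{eq:convexlevel},
\begin{equation}
 \kappa(v)\ge\frac{s}{n(n-1)}\sum_{k=1}^{n-1}\frac{n-k}{k}=\frac{H_n-1}{n-1}\,s,
 \label{eq:singletons}
\end{equation}
with equality for $v^\circ$. This is \eqref{eq:partition} for the partition into singletons.

For a general partition, let $Z_p$ contain each player independently with probability $p$. The beta integral and \eqref{eq:potential} give
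\begin{equation}
 P(v)=\int_0^1\E\,v(Z_p)\,\frac{dp}{p}.
 \label{eq:integral}
\end{equation}
Let $Z_p^{\cP}$ contain each block of $\cP$ independently with probability $p$. We use the standard comparison
\begin{equation}
 \E\,v(Z_p)\le\E\,v(Z_p^{\cP})\qquad\text{for convex }v.
 \label{eq:blocks}
\end{equation}
To prove it, fix a block $B$ and a set $R$ disjoint from $B$. The game $g(T):=v(R\cup T)-v(R)$ on $B$ is convex, so it has a core element $z$. Thus
\[
 \E\,g(Z_p\cap B)\le\E\,z(Z_p\cap B)=p\,g(B).
\]
Sampling $B$ as a whole therefore does not lower the expected worth, conditional on the sample outside $B$. Treating the blocks one at a time proves \eqref{eq:blocks}.

Let $v^{\cP}$ be the $b$-player game in which a set of blocks has the worth of its union. This game is convex. By \eqref{eq:integral} and \eqref{eq:blocks}, $\kappa(v)\ge\kappa(v^{\cP})$. Applying \eqref{eq:singletons} to $v^{\cP}$ proves \eqref{eq:partition}. For equality, take the $b$-player version of $v^\circ$, add $n-b$ null players, and put one original player in each block. By \eqref{eq:integral}, null players do not change the potential.

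\paragraph{Part 2.}
The cap gives $kq_k\le\theta d_k$ for $k\ge1$. Voluntariness and \eqref{eq:level} give $Q_1\ge e_1$. Therefore
\begin{equation}
 \frac sn\le\theta W,
 \qquad
 W:=\sum_{k=1}^{n-1}\frac{d_k}{k}
 =\frac{s}{n-1}+\sum_{k=2}^{n-1}\frac{h_k}{k(k-1)}.
 \label{eq:W}
\end{equation}
Under \eqref{eq:balancedlevel}, we have $W\le\frac sn(1+H_{n-1})$. Under \eqref{eq:convexlevel}, we have $W\le\frac{s}{n-1}H_{n-1}$. Both claimed bounds follow if $s>0$.

In either class the core is nonempty, so $s\ge0$. Suppose $s=0$. The only core allocation is then zero, so $v\le0$. Since $v$ is nonadditive, $h_k<0$ for some $2\le k\le n-1$. Hence $W<0$, and \eqref{eq:W} forces $\theta=0$. But then $C(\bff)\le0<\kappa(v)$, contrary to Theorem~\ref{thm:main}. So this case does not occur.

For sharpness we use the symmetric flows of \citet[Section~4.1]{Lim2026}. Let worth depend only on size. On an edge leaving size $k$, pay $q_k$ to each incumbent and $d_k-kq_k$ to the entrant. The flow induces equal division, which is the Shapley value. A player with $k$ predecessors receives in total
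\[
 r_k=d_k-kq_k+Q_{k+1},\qquad\text{and}\qquad\sum_{k=0}^{n-1}r_k=v(N).
\]
At size $k$, the value of accepting is $r_k$ and the value of deferring is the mean of $r_{k+1},\ldots,r_{n-1}$. Thus the flow is voluntary if and only if
\begin{equation}
 r_k\ge\frac1{n-k-1}\sum_{\ell>k}r_\ell\qquad(0\le k\le n-2).
 \label{eq:symmetric}
\end{equation}

Take $q_k=\theta d_k/k$ for $k\ge1$, in $v^\dagger$ with $\theta=1/(1+H_{n-1})$ and in $v^\circ$ with $\theta=(n-1)/(nH_{n-1})$. All payments are nonnegative, and the cap holds with equality. In both cases $r_0=\theta W=v(N)/n$, so \eqref{eq:symmetric} holds with equality at $k=0$. In both games $d_k$ is nonincreasing for $k\ge1$. So is $r_k=(1-\theta)d_k+Q_{k+1}$, which gives \eqref{eq:symmetric} for $k\ge1$.

\paragraph{Part 3.}
Let $v$ be convex and nonadditive. Then $s>0$, by part 1 and Theorem~\ref{thm:main}. On an edge leaving size $k\ge1$, the squared deviation from the Shapley flow is
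\[
 t^2+\sum_{i\in S}f_i^2\ge\Bigl(1+\frac1k\Bigr)t^2.
\]
There are $\binom nk(n-k)$ such edges, and the mean of $t$ over them is $kq_k$. Hence
\[
 \|\bff-\partial v\|_2^2\ge\sum_{k=1}^{n-1}w_kq_k^2,
 \qquad
 w_k:=\binom nk(n-k)k(k+1)=n(n-1)(k+1)\binom{n-2}{k-1},
\]
with equality for symmetric flows. As $n\to\infty$, we have $w_2\sim3n^3$ and $w_{n-1}\sim n^3$. The weights $w_3$ and $w_{n-2}$ are of order $n^4$. The weights with $4\le k\le n-3$ are at least a fixed positive multiple of $n^5$. Thus
\[
 \sum_{k=2}^{n-1}\frac1{w_k}=\Bigl(\frac43+o(1)\Bigr)n^{-3}.
\]
By \eqref{eq:level} and \eqref{eq:convexlevel}, $Q_2\ge s(n-2)/(2n(n-1))$. The Cauchy--Schwarz inequality gives
\[
 \|\bff-\partial v\|_2^2\ge\frac{Q_2^2}{\sum_{k\ge2}1/w_k}
 \ge\Bigl(\frac3{16}-o(1)\Bigr)ns^2,
\]
where the error term depends only on $n$.

For the reverse inequality, take $v^\circ$ with $n\ge4$, so that $s=n-1$. Use the symmetric flow with $q_1=\frac12$, $q_2=\frac18$, $q_{n-1}=\frac38$, and all other $q_k=0$. Then $r_0=r_1=1$, $r_2=\frac98$, and $r_k=\frac{11}8$ for $3\le k\le n-2$. For $k\le n-2$, it follows that
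\[
 \sum_{\ell>k}r_\ell\le(n-1)-(k+1)<n-k-1.
\]
Since $r_k\ge1$, condition \eqref{eq:symmetric} holds. This flow induces the Shapley value, and its squared distance is
\[
 \frac{w_1}4+\frac{w_2}{64}+\frac{9w_{n-1}}{64}=\Bigl(\frac3{16}+o(1)\Bigr)n^3.
\]

\subsection{Proof of Proposition~\ref{prop:robust}}

\paragraph{Part 1.}
In an additive game, payments do not depend on the order, so the flow is voluntary. Conversely, let $v$ be cohesive with a voluntary Shapley flow. As before, we may assume $v(i)=0$ for all $i$.

Accepting at $\varnothing$ yields zero, so deferring once at $\varnothing$ yields at most zero. A player's expected payment when everybody accepts is a convex combination of these two values. The expected payments sum to $v(N)$, so $v(N)\le0$. Cohesiveness now gives $v(N)=0$ and $v(N-i)\le0$ for all $i$.

A player who always defers enters last and receives $v(N)-v(N-i)\ge0$. Optimality of acceptance therefore implies $\Delta_iv(S)\ge0$ whenever $i\notin S$. Thus $v$ is monotone with $v(\varnothing)=v(N)=0$, and so $v=0$.

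\paragraph{Part 2.}
Let $Y_i$ be the total payment to $i$ along the random path, and put
\[
 a_k:=\frac1{n-k}\,\E\sum_{i\notin X_k}Y_i\qquad(0\le k\le n-1).
\]
Condition on the path up to $X_k=S$, where $m=n-k\ge2$. Let $L_i$ be the amount already paid to outsider $i$. The conditional expectation in the definition of $a_k$ is $\frac1m\sum_{i\notin S}[L_i+U_i(S)]$. Each outsider stays out for one more step with probability $(m-1)/m$, and in that event she expects $B_i(S)$ from state $S$ onward. So the corresponding expression for $a_{k+1}$ is $\frac1m\sum_{i\notin S}[L_i+B_i(S)]$. Voluntariness gives $B_i(S)\le U_i(S)$. Hence $a_k\le a_0=v(N)/n$ for every $k$, and
\[
 \E\sum_{i\in X_k}Y_i\ge\frac kn\,v(N).
\]
Under the Shapley flow the left side equals $h_k$. Let $D_i:=f_i-\partial_iv$, and let $\tau(i)\in\{1,\ldots,n\}$ be the position of $i$. Subtracting and summing over $k=1,\ldots,n-1$ gives
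\[
 \sum_{\ell=0}^{n-1}\E\sum_{i\in N}\bigl(n-\tau(i)\bigr)D_i(X_\ell,X_{\ell+1})
 \ge\sum_{k=1}^{n-1}e_k.
\]
Given $(X_\ell,X_{\ell+1})$, the expected position is $(\ell+1)/2$ for an incumbent, $\ell+1$ for the entrant, and $(n+\ell+2)/2$ for anyone else. These values lie in an interval of length $(n+1)/2$. Since $\sum_iD_i=0$ on every edge, the left side is at most $\frac{n+1}2\rho(\bff)$. This proves the first claim.

For every $0\le k\le n$, we have $\int_0^1\Pr(|Z_p|=k)\,dp=1/(n+1)$. Also $e_0=e_n=0$. Therefore
\[
 \frac1{n+1}\sum_{k=1}^{n-1}e_k=\int_0^1\bigl[p\,v(N)-\E\,v(Z_p)\bigr]\,dp.
\]
If $v$ is convex, \eqref{eq:blocks} for the blocks $S$ and $N\setminus S$ bounds the integrand below by $p(1-p)[v(N)-v(S)-v(N\setminus S)]$. Since $\int_0^1p(1-p)\,dp=1/6$, the second claim follows.

\subsection{Proof of Proposition~\ref{prop:attain}}

Suppose that $\bff\in\cI(v)$ induces $x$ and that $\rho(\bff)=\kappa(v)$. By \eqref{eq:incore}, $x\in\Core(v)$. Put $y_i(S):=x_i-U_i(S)$. By \eqref{eq:total} and \eqref{eq:constant}, these are accounts for $x$.

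All premiums vanish, so $f_j(S,S+j)+U_j(S+j)=U_j(S)=x_j$. The same equality holds on the last edge, where it is automatic. Hence the entrant receives $y_j(S+j)$. Incumbent payments are nonnegative, so budget balance gives the first condition in \eqref{eq:attain}. For $i\in S$, it also follows that $U_i(S)$ is at least the mean of $U_i(S+j)$ over $j\notin S$. This is the second condition.

Conversely, let $y$ satisfy \eqref{eq:attain}. Fix $S\subsetneq N$ and let $m=n-|S|$. Define the nonnegative numbers
\[
 t_j:=\Delta_jv(S)-y_j(S+j)\quad(j\notin S),
 \qquad
 \beta_i:=\frac1m\sum_{j\notin S}y_i(S+j)-y_i(S)\quad(i\in S).
\]
The account identities give $\sum_{i\in S}\beta_i=\bar t$, where $\bar t:=\frac1m\sum_{j\notin S}t_j$. On the edge $(S,S+j)$, pay $y_j(S+j)$ to the entrant and $\beta_it_j/\bar t$ to incumbent $i$. If $\bar t=0$, then all $t_j$ and $\beta_i$ vanish, and we pay the incumbents zero.

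This flow is admissible, its incumbent payments are nonnegative, and the mean payment to incumbent $i$ at $S$ is $\beta_i$. Backward induction gives $U_i(S)=x_i-y_i(S)$. Indeed, for an incumbent this follows from the definition of $\beta_i$. An outsider has continuation value $x_i$ whether she or another player enters next. Hence the flow induces $x$ and all premiums vanish. By \eqref{eq:rhoC} and \eqref{eq:identity}, $\rho(\bff)=C(\bff)=\kappa(v)$.

\subsection{Proof of Proposition~\ref{prop:core}}

\paragraph{Part 1.}
Backward induction in \eqref{eq:harmonic} gives $U_j(S)\ge U_j(N-j)$ for $j\notin S$. In particular, $x_j\ge U_j(N-j)$. By \eqref{eq:total} and retentiveness,
\[
 v(N)-v(S)\ge\sum_{j\notin S}U_j(S)\ge\sum_{j\notin S}U_j(N-j).
\]
Since $x$ is efficient, it follows that
\[
 v(S)-x(S)\le\sum_{j\notin S}\bigl[x_j-U_j(N-j)\bigr]
 \le\sum_{j\in N}\bigl[x_j-U_j(N-j)\bigr]=n(u_0-u_{n-1}).
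\]
By \eqref{eq:Qu},
\[
 C(\bff)-\kappa(v)=\sum_{k=1}^{n-1}\frac{n-k}{k}\,(u_0-u_k).
\]
Every term is nonnegative because the flow is voluntary. Keeping only the term $k=n-1$ proves the inequality.

\paragraph{Part 2.}
The numbers in \eqref{eq:ER} sum to $v(S)$ over $S$ and equal $x_i$ at $N$. They are therefore accounts for $x$, and \eqref{eq:accounts} applies. On the edge $(S,S+j)$, every incumbent receives
\[
 \frac{x(S)-v(S)}{|S|}-\frac{x(S+j)-v(S+j)}{|S|+1},
\]
so residuals are shared equally. For $i\in S$, we have $U_i(S)=x_i-y_i(S)=[x(S)-v(S)]/|S|$. These values are all nonnegative if and only if $x\in\Core(v)$.

Part 2 shows that every core allocation is induced by a retentive flow in $\cI(v)$ with compensation $\kappa(v)$. Part 1 shows that no other allocation is.

\end{document}
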